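# A sharp worst-case accuracy floor for Step-Tuned SGD under random reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Step-Tuned SGD multiplies a decaying step-size by a curvature-based factor, which is computed from past mini-batches and clipped to an interval $[\tilde m,\tilde M]$. For smooth losses, bounded iterates and independent mini-batches, its gradients tend to zero. We determine how much of this guarantee remains when the $N$ samples are reshuffled at each epoch. Under the same smoothness and boundedness assumptions, with per-sample gradient variance at most $\sigma^2$, every rule of this kind satisfies $\liminf_k\|\nabla\mathcal J(\theta_k)\|\le c_\rho\,\sigma/\sqrt N$ almost surely. The constant $c_\rho$ is an explicit function of $\rho=\tilde M/\tilde m$, about $0.989$ for the default clipping. Our main result shows that it cannot be lowered, even for Step-Tuned SGD with its default parameters. For any $c<c_\rho$, any batch size and sufficiently many batches per epoch, we build a smooth three-dimensional problem and a starting point from which the method converges almost surely to a point with gradient norm at least $c\,\sigma/\sqrt N$. Convergence to a non-critical point also occurs, from every initialization, on a one-dimensional least-squares problem.

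## 1 Introduction

Training a model usually amounts to minimizing a finite sum $\mathcal J=\frac1N\sum_{n=1}^N\mathcal J_n$ by a variant of stochastic gradient descent (SGD),
$$\theta_{k+1}=\theta_k-\alpha_k\gamma_k\nabla\mathcal J_{\mathsf B_k}(\theta_k).$$
Here $\mathcal J_{\mathsf B}$ is the average loss on the mini-batch $\mathsf B$, $\alpha_k$ is a decay schedule, and $\gamma_k$ is a factor adjusted during the run.

Castera, Bolte, Févotte and Pauwels [4] proposed Step-Tuned SGD, in which $\gamma_k$ is a clipped stochastic Barzilai–Borwein ratio [3]. Its distinctive feature is that $\gamma_k$ is refreshed after every mini-batch, whereas earlier methods such as [18] refresh it once per epoch. The analysis rests on a delay: $\gamma_k$ is fixed before $\mathsf B_k$ is drawn. For independent mini-batches and $\alpha_k\propto(k+1)^{-1/2-\delta}$, under smoothness and boundedness assumptions, it is proved in [4] that
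$$\nabla\mathcal J(\theta_k)\to0\ \text{ almost surely},\qquad \min_{j<k}\mathbb E\|\nabla\mathcal J(\theta_j)\|^2=O(k^{-1/2+\delta}).\tag{1}$$

In practice, mini-batches are most often obtained by reshuffling the data at each epoch. How far can (1) be extended to this setting?

Under reshuffling, the past mini-batches reveal which samples remain. A delayed step-size can exploit this, as a gambler does by counting cards, and give some samples more weight than others. Decaying $\alpha_k$ does not remove the resulting bias. We compute its worst-case size, including the constant.

We prove three results. The two examples hold for a range of hyper-parameters that includes the defaults (condition (P) below).

- **A lower bound.** With enough batches per epoch, Step-Tuned SGD can converge to a point whose gradient norm is arbitrarily close to $c_\rho\sigma/\sqrt N$. The example satisfies all the regularity and boundedness assumptions of [4] (Theorem 1).
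- **A matching upper bound.** Under those assumptions, the rate in (1) holds up to the additive term $c_\rho^2\sigma^2/N$, for every delayed and clipped rule (Theorem 2).
- **A convex example.** As soon as an epoch has two batches, there is a least-squares problem on which the method misses the minimizer for every initialization and learning rate (Proposition 3).

**Structure of the paper.** Section 2 reviews earlier work. Section 3 fixes the setting and explains the construction. Section 4 states the two theorems, and Section 5 treats least squares. Complete proofs are in the appendices.

## 2 Related work

SGD with reshuffling converges on smooth non-convex sums for suitable prescribed step-sizes [12] and for scalar AdaGrad-type step-sizes [13]. Lower bounds for shuffling [5, 15], and for adaptive scalar steps with independent noise [7], concern the speed at which the error vanishes. In our setting the error does not vanish.

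Methods with short memory can be biased [14]. With reshuffling and suitable hyper-parameters, RMSprop and ADAM reach a neighborhood of the critical set [16, 20]. See [1, 2] for other effects of sampling on adaptive methods. Delaying the step-size is a standard remedy when samples are independent [11]. The closest observation to ours is due to Taniguchi et al. [19, Appendix B], who report a counterexample without replacement for ADOPT, a delayed variant of ADAM. The fact that a delay can fail under reshuffling is therefore not new. We know of no earlier matching bounds on the size of this failure, nor of any such example for Step-Tuned SGD.

The game in Section 3.2 is a relative of card guessing with complete feedback [6]. To bound its value we use classical tools of fluctuation theory: the formulas of Kac [9] and Spitzer [17], and the decomposition of a cycle at its ladder points [8, Section XII.6]. The resulting estimate, Lemma 6, is a finite-population analogue of Kingman's bound [10]. We need it for a non-zero total sum and know no published reference, so we prove it in full.

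## 3 Design of the counterexample

We first describe the algorithm, then reduce one epoch to a card game, and finally explain how the algorithm can be made to play it.

### 3.1 Step-Tuned SGD with reshuffling

Let $N=bT$, where $b$ is the batch size. Epoch $e\in\mathbb N$ consists of the iterations $k\in I_e=\{eT,\dots,eT+T-1\}$. Its batches are obtained by cutting a fresh uniform permutation of $\{1,\dots,N\}$ into $T$ consecutive pieces. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\mathsf B_0,\dots,\mathsf B_{k-1}$.

Throughout, $\alpha>0$, $\delta\in(0,1/2)$, $0<\tilde m\le1\le\tilde M$ and $\rho=\tilde M/\tilde m>1$. Put $\alpha_k=\alpha(k+1)^{-1/2-\delta}$ and $\eta_k=\alpha_k\gamma_k$. As in [4], each batch is used twice:
$$\theta_{k+\frac12}=\theta_k-\eta_k\nabla\mathcal J_{\mathsf B_k}(\theta_k),\qquad\theta_{k+1}=\theta_{k+\frac12}-\eta_k\nabla\mathcal J_{\mathsf B_k}(\theta_{k+\frac12}).\tag{2}$$
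A rule is *admissible* if each $\gamma_k$ is $\mathcal F_k$-measurable and lies in $[\tilde m,\tilde M]$.

Step-Tuned SGD is the following admissible rule. Set $\gamma_0=1$ and
$$\Delta\theta_k=\theta_{k+\frac12}-\theta_k,\qquad\Delta g_k=\nabla\mathcal J_{\mathsf B_k}(\theta_{k+\frac12})-\nabla\mathcal J_{\mathsf B_k}(\theta_k),\qquad\hat G_k=\frac{1-\beta}{1-\beta^{k+1}}\sum_{j=0}^k\beta^{k-j}\Delta g_j.$$
Take $\|\Delta\theta_k\|^2/\langle\hat G_k,\Delta\theta_k\rangle$ if the denominator is positive, and a constant $\nu$ otherwise. Clipping this number to $[\tilde m,\tilde M]$ gives $\gamma_{k+1}$.

Our examples assume
$$\beta\in(0,1)\quad\text{and}\quad\nu\ge\tilde M.\tag{P}$$
The defaults $(\nu,\beta,\tilde m,\tilde M)=(2,0.9,0.5,2)$ of [4] satisfy (P). Under this condition,
$$\begin{aligned}\langle\hat G_k,\Delta\theta_k\rangle\le\|\Delta\theta_k\|^2/\tilde M&\ \Longrightarrow\ \gamma_{k+1}=\tilde M,\\ \langle\hat G_k,\Delta\theta_k\rangle\ge\|\Delta\theta_k\|^2/\tilde m>0&\ \Longrightarrow\ \gamma_{k+1}=\tilde m.\end{aligned}\tag{3}$$

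### 3.2 One epoch as a card game

When steps are small, the gradients hardly change during an epoch. Their projections on a fixed direction form a deck of cards $x\in\mathbb R^N$. Write $x(A)=\sum_{n\in A}x_n$, $s=\sum_nx_n$ and $t^\pm=\max(\pm t,0)$. Let $S_j$ be the sum of $j$ cards drawn uniformly without replacement.

Let $U_k$ be the sum of the cards left in the epoch just before iteration $k\in I_e$. If $j$ batches remain, then $\mathbb E[x(\mathsf B_k)\mid\mathcal F_k]=U_k/j$. Given $\mathcal F_{eT}$, the variable $U_k$ has the law of $S_{jb}$. Since $\gamma_kU_k\ge\tilde mU_k-(\tilde M-\tilde m)U_k^-$, every admissible rule satisfies
$$\mathbb E\Big[\sum_{k\in I_e}\gamma_kx(\mathsf B_k)\,\Big|\,\mathcal F_{eT}\Big]\ge V(x):=\tilde m\big(s-(\rho-1)\Phi(x)\big),\qquad\Phi(x):=\sum_{j=1}^T\frac{\mathbb E[S_{jb}^-]}j.\tag{4}$$
Equality holds for the *counting rule*, which takes $\gamma_k=\tilde M$ when $U_k<0$ and $\gamma_k=\tilde m$ otherwise. If $s>0$ and $V(x)=0$, this rule cancels the mean displacement although the true slope is positive.

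For large decks with no dominant card, $\Phi$ is governed by the Mills ratio
$$R(c)=\int_0^\infty\exp(-ct-t^2/2)\,dt.$$
Since $R$ is positive and decreasing, there is a unique $c_\rho>0$ such that
$$2c_\rho=(\rho-1)R(c_\rho).\tag{5}$$

### 3.3 Heuristic construction of the losses

Step-Tuned SGD measures curvature and has a short memory, so it does not obviously count cards. We make it do so with two auxiliary coordinates.

A few samples are *active* and carry the cards. Each of them also shrinks a coordinate $u$ at its own rate, so the value of $u$ records which ones have been drawn. The other samples have the tiny loss $\phi(u)w^2/2$. After a batch of such samples, the curvature test returns $\tilde m$ if $\phi(u)>0$ and $\tilde M$ if $\phi(u)=0$. This works however small the positive values of $\phi$ are. A $C^\infty$ function $\phi$ can therefore store the entire counting rule.

## 4 Theoretical results

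We use the following assumption.

**(H)** Each $\mathcal J_n$ is $C^2$ and $\mathcal J$ is bounded below. There is a deterministic convex set $\mathsf X$, almost surely containing all iterates, on which every $\nabla\mathcal J_n$ is bounded and Lipschitz.

It follows from either set of hypotheses in [4]: uniformly bounded iterates (their Theorem 1) or globally Lipschitz losses and gradients (their Corollary 2). We let $\sigma>0$ be such that
$$\frac1N\sum_{n=1}^N\|\nabla\mathcal J_n(\theta)-\nabla\mathcal J(\theta)\|^2\le\sigma^2\qquad\text{for all }\theta\in\mathsf X.\tag{6}$$

### 4.1 Main result

**Theorem 1.** *Assume (P) and let $0<c<c_\rho$. There is $T_0$, depending only on $c$ and $\rho$, with the following property. For every $T\ge T_0$ and $b\ge1$, there are losses $\mathcal J_1,\dots,\mathcal J_N\in C^\infty(\mathbb R^3)$, a number $\sigma>0$ and a point $\theta_0$ such that:*

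1. *the losses, their gradients and their Hessians are bounded, and (6) holds on $\mathbb R^3$;*
2. *the iterates of Step-Tuned SGD with reshuffling, started at $\theta_0$, stay in a deterministic compact set and converge almost surely to $0$;*
3. *one has*
$$\|\nabla\mathcal J(0)\|\ge\frac{c\,\sigma}{\sqrt N}\qquad\text{and}\qquad\inf_{k\in\mathbb N}\mathbb E\|\nabla\mathcal J(\theta_k)\|\ge\frac{c\,\sigma}{\sqrt N}.$$

Both statements in (1) thus fail under reshuffling. By [4, Corollary 2], both hold on the same losses when batches are independent.

### 4.2 A matching upper bound

**Theorem 2.** *Let $b,T\ge1$, and run (2) with reshuffling and any admissible rule. Under (H) and (6),*
$$\liminf_{k\to\infty}\|\nabla\mathcal J(\theta_k)\|\le\frac{c_\rho\,\sigma}{\sqrt N}\quad\text{almost surely},$$
*and*
$$\min_{j\in\{0,\dots,k-1\}}\mathbb E\|\nabla\mathcal J(\theta_j)\|^2\le\frac{c_\rho^2\sigma^2}N+O\big(k^{-1/2+\delta}\big).$$
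*The implied constant depends on the problem, on $b$ and $T$, and on the hyper-parameters.*

By Theorem 1, $c_\rho$ is the best constant valid for all $T$ in both inequalities, whatever the batch size. As $T\to\infty$, the worst case of the curvature rule is as bad as that of an adversary who knows the problem and sees the past.

The default clipping gives $c_4\approx0.989$. From (5), $c_\rho\sim\sqrt{\pi/8}\,(\rho-1)$ as $\rho\to1$, and $c_\rho\sim\sqrt{\rho/2}$ as $\rho\to\infty$.

**Remark.** The floor is caused by tuning within an epoch. If $\gamma_k$ is constant on each epoch and $s\ge0$, the left side of (4) is at least $\tilde ms$. The proof of Theorem 2 then applies with $0$ in place of $c_\rho$.

### 4.3 Proof sketch of Theorem 1

The full argument is in Appendix A.2. Its main steps are the following.

- By the central limit theorem, the counting rule can cancel the drift of a deck with $s>c\|x\|$. We place this deck on a small number of active samples.
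- The active samples shrink $u$ at algebraically independent rates. The reachable values of $u$ are isolated, and each determines the decision of the counting rule.
- A smooth function $\phi$ encodes these decisions. By induction, the algorithm follows them at every iteration after the first epoch, except just after an active batch.
- A weak restoring term makes the iterates converge to the point where the weighted drift vanishes. The true gradient is non-zero there.

## 5 Application to least squares

The losses of Theorem 1 are non-convex and are fitted to the hyper-parameters and to the starting point. We need this tailoring to reach the sharp constant. The loss of convergence itself occurs on much simpler problems.

**Proposition 3.** *Assume (P), and let $b\ge1$ and $T\ge2$. There are strongly convex quadratics $\mathcal J_1,\dots,\mathcal J_N$ on $\mathbb R$ with $\mathcal J'(0)\ne0$ such that, for every $\theta_0\in\mathbb R$, $\alpha>0$ and $\delta\in(0,1/2)$, Step-Tuned SGD with reshuffling converges almost surely to $0$.*

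In this example one sample has large curvature. Its batch triggers a small step, which is applied to the next batch. Under reshuffling the next batch rarely contains the same sample, so that sample is over-weighted. With the default parameters and $T=2$, the two batch gradients at the limit are $1$ and $-13/7$, and $\mathcal J'(0)=-3/7$.

## 6 Conclusion

Under reshuffling, the rate of Step-Tuned SGD holds down to a gradient norm of $c_\rho\sigma/\sqrt N$, and in the worst case this constant cannot be improved. Independent batches remove the floor, and so does freezing the tuning factor during each epoch.

The floor has the same order as the sampling error of an empirical gradient computed on $N$ independent observations. Our results therefore limit the accuracy of optimization without implying worse test performance. We have not determined the best constant for convex losses.

## A Proof of the theoretical results

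### A.1 Preliminary lemmas

Put $a_e=\alpha_{eT}$ and $\bar\theta_e=\theta_{eT}$. Then $\sum a_e=\infty$ and $\sum a_e^2<\infty$. For $k\in I_e$,
$$0\le a_e-\alpha_k\le\frac{Ta_e}{eT+1}=O(a_e^2).\tag{7}$$
Under (H), all iterates of epoch $e$ are within $O(a_e)$ of $\bar\theta_e$. Hence, with a deterministic implied constant,
$$\bar\theta_{e+1}=\bar\theta_e-2a_e\sum_{k\in I_e}\gamma_k\nabla\mathcal J_{\mathsf B_k}(\bar\theta_e)+O(a_e^2).\tag{8}$$
For $j\le k$, the weight of $\Delta g_j$ in $\hat G_k$ and the ratio of step-sizes satisfy
$$(1-\beta)\beta^{k-j}\le\frac{(1-\beta)\beta^{k-j}}{1-\beta^{k+1}}\le\beta^{k-j},\qquad\frac1\rho\le\frac{\eta_j}{\eta_k}\le\rho\,(k-j+1).\tag{9}$$

**Lemma 4.** *Let $(\xi_e)_{e\ge1}$ be uniformly bounded and centered, with $\xi_e$ depending only on the permutations of epochs $e-1$ and $e$. Then $\sum a_e\xi_e$ converges almost surely, and $\mathbb E\sup_e|\sum_{i\ge e}a_i\xi_i|<\infty$.*

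*Proof.* The terms of even index are independent, and so are those of odd index. Apply the $L^2$ martingale convergence theorem and Doob's inequality to each subseries. ∎

**Lemma 5.** *Suppose that $Y_{e+1}=(1-d_e)Y_e+r_e$, where $d_e\in[0,1]$ and $\sum r_e$ converges. Put $t_e=\sum_{i\ge e}r_i$. Then $|Y_e|\le|Y_0|+2\sup_i|t_i|$. If moreover $\sum d_e=\infty$, then $Y_e\to0$.*

*Proof.* We have the convex combination $Y_{e+1}+t_{e+1}=(1-d_e)(Y_e+t_e)+d_et_e$, which gives the bound. If $\sum d_e=\infty$, it also gives $\limsup_e|Y_e+t_e|\le\sup_{i\ge j}|t_i|$ for every $j$. Finally, $t_e\to0$. ∎

**Lemma 6.** *Let $x\in\mathbb R^N$ have sum $s\ge0$, and let $q>0$ satisfy $\sum_n(x_n-s/N)^2\le q$. Then*
$$\sum_{j=1}^N\frac{\mathbb E[S_j^-]}j\le\frac{\sqrt q}2R\Big(\frac s{\sqrt q}\Big).$$

Lemma 6 is proved in Appendix B. It is used only for Theorem 2.

### A.2 Proof of the main theorem

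**Step 1: the deck.** Fix $c'\in(c,c_\rho)$ and let $Z$ be standard Gaussian. We first show that
$$\int_0^1\mathbb E\big[(c't+\sqrt{t(1-t)}\,Z)^-\big]\frac{dt}t=\frac{R(c')}2.\tag{10}$$
Substitute $v=(1-t)/t$ and integrate by parts, using
$$\frac d{dv}\mathbb E[(c'+\sqrt vZ)^-]=\frac{\exp(-c'^2/(2v))}{2\sqrt{2\pi v}}.$$
After setting $v=z^{-2}$, the left side of (10) becomes
$$\frac1{\sqrt{2\pi}}\int_0^\infty\frac{\exp(-c'^2z^2/2)}{1+z^2}\,dz=\frac{\exp(c'^2/2)}{\sqrt{2\pi}}\int_{c'}^\infty\!\int_0^\infty r\exp\Big(-\frac{r^2(1+z^2)}2\Big)dz\,dr=\frac{R(c')}2.$$

For an even integer $p<T$, define $x^\mu_n=(-1)^n+\mu$ for $n\le p$ and $x_n^\mu=0$ for $n>p$. Put $\mu_0=c'/\sqrt p$. The indices $1,\dots,p$ are called *active*, and so is any batch that contains one of them.

Let $\epsilon_1(t),\dots,\epsilon_p(t)$ be independent Bernoulli variables with mean $t$. The positions of the active indices in a uniform permutation are within total variation distance $p^2/N\le p^2/T$ of independent uniform positions. Also,
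$$\Phi(x^{\mu_0})=\int_0^1\frac T{\lceil tT\rceil}\,\mathbb E\big[S^-_{\lceil tT\rceil b}\big]\,dt.$$
Fatou's lemma therefore gives, for fixed $p$,
$$\liminf_{T\to\infty}\ \inf_{b\ge1}\frac{\Phi(x^{\mu_0})}{\sqrt p}\ge\int_0^1\mathbb E\Big[\Big(\frac1{\sqrt p}\sum_{n\le p}x_n^{\mu_0}\epsilon_n(t)\Big)^-\Big]\frac{dt}t.$$
By the central limit theorem, Fatou's lemma and (10), the lower limit of the right side as $p\to\infty$ is at least $R(c')/2$. This exceeds $c'/(\rho-1)$ because $c'<c_\rho$. The sum of $x^{\mu_0}$ is $c'\sqrt p$. We can thus fix $p$ such that
$$\mu_0<1,\qquad\frac{c'}{\sqrt{1+\mu_0^2}}>c,\qquad\limsup_{T\to\infty}\ \sup_{b\ge1}V(x^{\mu_0})<0.$$

For $A\subset\{1,\dots,p\}$, let $\Gamma(A)=\tilde M$ if $x^{\mu_0}(A)<0$, and $\Gamma(A)=\tilde m$ otherwise. Note that
$$\Gamma(\emptyset)=\Gamma(\{1,\dots,p\})=\tilde m.\tag{11}$$
Let $A_k$ be the set of active indices left in the current epoch just before iteration $k$. Then $\Gamma(A_k)$ is the counting rule for $x^{\mu_0}$. The algorithm will follow the slightly different rule
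$$\gamma_k^\star=\begin{cases}\tilde M&\text{if }\mathsf B_{k-1}\text{ is active},\\ \Gamma(A_k)&\text{otherwise}.\end{cases}$$
For $x$ supported on the active indices, put
$$W(x)=\mathbb E\sum_{k\in I_1}\gamma_k^\star x(\mathsf B_k).$$
This is a linear form on $\mathbb R^p$ whose coefficients lie in $[\tilde m,\tilde M]$.

The two rules give the same sum over $I_1$ unless two consecutive batches among $\mathsf B_{T-1},\dots,\mathsf B_{2T-1}$ are active. That event has probability at most $p^2/(T-1)$. Hence there is $T_0>p$, depending only on $c$ and $\rho$, such that $W(x^{\mu_0})<0$ for all $T\ge T_0$ and $b\ge1$. Fix such $T$ and $b$.

Since $W(x^1)>0$, we have $W(x^\mu)=0$ for some $\mu\in(\mu_0,1)$. The ratio of the sum of $x^\mu$ to its norm is $\sqrt p\,\mu/\sqrt{1+\mu^2}>c$.

The hyperplane $\{W=0\}$ differs from every hyperplane $\{x(A)=0\}$ with $\emptyset\ne A\subset\{1,\dots,p\}$. For a proper subset $A$, this holds because all coefficients of $W$ are positive. For the full set, it holds because $x^\mu$ has positive sum. Perturbing $x^\mu$ within $\{W=0\}$, we obtain a deck $x$ with sum $s$, and then a small $\varepsilon>0$, such that
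$$W(x)=0,\qquad s-p\varepsilon>c\,(\|x\|+\varepsilon\sqrt p),\qquad|x(\mathsf B)|\ge2p\varepsilon\ \text{ for every active batch }\mathsf B.\tag{12}$$

**Step 2: recording the history.** Let $\mathbb K$ be the countable field generated by $\tilde m$, $\tilde M$ and the $\alpha_k$. Choose $\lambda_1,\dots,\lambda_p\in(1,2)$ algebraically independent over $\mathbb K$, and put $\lambda_n=0$ for $n>p$.

Let $\kappa\in(0,1)$ be a small rational number. Below, $K$ denotes constants that may depend on everything fixed so far, but not on $\kappa$, the iteration or the batches. We require $\kappa$ to be small in terms of finitely many such constants.

Consider every sequence of batches that reshuffling can produce, together with every sequence $\gamma_k\in\{1,\tilde m,\tilde M\}$. For each such pair, define $u_0=1$ and
$$u_{k+\frac12}=\Big(1-\frac{\eta_k\kappa\lambda(\mathsf B_k)}b\Big)u_k,\qquad u_{k+1}=\Big(1-\frac{\eta_k\kappa\lambda(\mathsf B_k)}b\Big)^2u_k.\tag{13}$$
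Let $\mathcal U$ be the set of all values obtained. For small $\kappa$ the factors in parentheses lie in $[1/2,1]$. Each epoch contains an active batch, so
$$u_{eT}\le\exp\Big(-\frac{\tilde m\kappa}b\sum_{i=1}^ea_i\Big).$$
Thus $u_k=O(\alpha_k)$ uniformly over all pairs of sequences. Each $k$ contributes finitely many values, so $0$ is the only accumulation point of $\mathcal U\subset(0,1]$.

For integer $k$, the number $u_k$ is a polynomial in $\lambda_1,\dots,\lambda_p$ with coefficients in $\mathbb K$. Its degree in $\lambda_n$ is twice the number of times $n$ was drawn before iteration $k$. By algebraic independence, the value of $u_k$ determines these counts. If they are not all equal, $A_k$ is the set of indices with the smallest count. If they are all equal, $A_k$ is empty or full, and (11) applies. In both cases, **the value of $u_k$ determines $\Gamma(A_k)$**.

Let $\mathcal U_-$ be the set of values $u_k<1$, with $k\in\mathbb N$, for which $\Gamma(A_k)=\tilde m$. Surround its points by disjoint open subintervals of $(0,1)$, each containing no other point of $\mathcal U$. In each interval, take a smooth non-negative bump equal to $1$ near the chosen point. Sum these bumps with positive coefficients small enough that the $i$-th term has $C^i$ norm at most $2^{-i}$. This gives a $C^\infty$ function $\phi\ge0$, supported in $[0,1]$, with
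$$\phi'=0\ \text{ on }\mathcal U,\qquad\{u\in\mathcal U:\phi(u)>0\}=\mathcal U_-.$$
We have $\phi(u_{k+1/2})\le\|\phi'\|_\infty u_k=O(\alpha_k)$. After multiplying $\phi$ by a small positive number, we may therefore assume that, for all pairs of sequences and all $k$,
$$\|\phi\|_{C^2}\le\kappa,\qquad\phi(u_{k+\frac12})\le\frac{\tilde m\alpha_k\kappa^2}{2b^2},\qquad\|\phi\|_\infty\le\frac{\tilde m(1-\beta)\beta^{2T}\kappa^2}{2\rho b^2}.\tag{14}$$

**Step 3: the losses.** Let $\chi$ be a fixed smooth compactly supported function on $\mathbb R^2$, equal to $1$ near $[0,1]^2$. For $\theta=(z,u,w)$, set
$$\mathcal J_n(\theta)=\begin{cases}\dfrac1\kappa\Big(x_n\sin\kappa z+\dfrac\varepsilon2\sin^2\kappa z\Big)+\dfrac{\kappa\lambda_n}2(u^2+w^2)\chi(u,w)&\text{if }n\le p,\\[2mm]\dfrac12\phi(u)w^2\chi(u,w)&\text{if }n>p.\end{cases}$$
Take $\theta_0=(0,1,1)$. The losses are smooth and bounded, their gradients are bounded, and $\|\nabla^2\mathcal J_n\|\le K\kappa$ everywhere. Moreover,
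$$\sum_{n=1}^N\|\nabla\mathcal J_n(\theta)\|^2\le(\|x\|+\varepsilon\sqrt p)^2+K\kappa^2=:N\sigma^2.\tag{15}$$
This proves assertion 1.

Let $\mathsf D=(-\frac\pi{2\kappa},\frac\pi{2\kappa})\times(0,1]^2$, and let $p_{\mathsf B}$ be the number of active indices in $\mathsf B$. At points of $\mathsf D$ with $u\in\mathcal U$,
$$\nabla\mathcal J_{\mathsf B}(\theta)=\Big(\frac{x(\mathsf B)+\varepsilon p_{\mathsf B}\sin\kappa z}b\cos\kappa z,\ \ \frac{\kappa\lambda(\mathsf B)}bu,\ \ \ell_{\mathsf B}(u)\,w\Big),\tag{16}$$
where
$$\ell_{\mathsf B}(u)=\frac{\kappa\lambda(\mathsf B)+(b-p_{\mathsf B})\phi(u)}b\in[0,2\kappa].$$

**Step 4: the algorithm follows $\gamma^\star$.** We prove by induction that the iterates stay in $\mathsf D$, that their second coordinates obey (13), and that $\gamma_k\in\{\tilde m,\tilde M\}$ for $k\ge1$. Suppose this holds up to $\theta_k$ and $\gamma_k$.

By (16), the next half-step obeys (13) and multiplies $w$ by a factor in $[1-K\kappa,1]$. It replaces $\zeta=\kappa z$ by $\zeta-h\cos\zeta$, where
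$$h=\frac{\kappa\eta_k}b\big(x(\mathsf B_k)+\varepsilon p_{\mathsf B_k}\sin\zeta\big),\qquad|h|\le K\kappa\alpha_k\le\frac12.\tag{17}$$
Since the cosine is $1$-Lipschitz,
$$|\cos\zeta'-\cos\zeta|\le|h|\cos\zeta\quad\text{for all }\zeta'\text{ between }\zeta\text{ and }\zeta-h\cos\zeta.\tag{18}$$
The new point thus lies in $\mathsf D$, with second coordinate in $\mathcal U$. The same argument applies to the second half-step.

It also follows that, for small $\kappa$, the quantity $Q_j=\cos\kappa z_j+\kappa u_j+\kappa w_j$ satisfies $Q_{j+1}\ge\sqrt\beta\,Q_j$ for $j\le k$. It remains to compute $\gamma_{k+1}$.

*Case 1: $\mathsf B_k$ is active.* By (16), $\|\Delta\theta_j\|\le K\eta_jQ_j$ for $j\le k$, so $\|\Delta g_j\|\le K\kappa\eta_jQ_j$. By (12) and (16), $\|\Delta\theta_k\|\ge\eta_kQ_k/K$. Using (9),
$$\|\hat G_k\|\le K\kappa\,\eta_kQ_k\sum_{i\ge0}(i+1)\beta^{i/2}\le K\kappa\|\Delta\theta_k\|.$$
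For small $\kappa$, (3) gives $\gamma_{k+1}=\tilde M$.

*Case 2: $\mathsf B_k$ is inactive.* Then $u_{k+1}=u_k$ and $\Delta\theta_k=(0,0,-\eta_k\phi(u_k)w_k)$. If $\phi(u_k)=0$, then (3) gives $\gamma_{k+1}=\tilde M$.

Suppose that $\phi(u_k)>0$. For $j\le k$, the third coordinate of $\Delta g_j$ is
$$w_j(\ell'-\ell-\eta_j\ell\ell'),\qquad\text{where }\ell=\ell_{\mathsf B_j}(u_j),\quad\ell'=\ell_{\mathsf B_j}(u_{j+\frac12}).$$
If $\mathsf B_j$ is inactive, then $\ell=\ell'$ and this coordinate is non-positive. If $\mathsf B_j$ is active, then $\ell,\ell'\ge\kappa/b$, while (14) gives $\ell'-\ell\le\eta_j\kappa^2/(2b^2)$. The coordinate is then at most $-\eta_jw_j\kappa^2/(2b^2)$.

Since $u_k<1$, an active batch has already occurred. The most recent one, $\mathsf B_j$, satisfies $k-j\le2T$ and $w_j\ge w_k$. By (9) and (14), the third coordinate of $\hat G_k$ is therefore at most
$$-(1-\beta)\beta^{2T}\frac{\eta_kw_k\kappa^2}{2\rho b^2}\le-\frac{\eta_k\phi(u_k)w_k}{\tilde m}.$$
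Hence (3) gives $\gamma_{k+1}=\tilde m$.

This completes the induction. After an inactive batch, $\gamma_{k+1}=\tilde m$ exactly when $u_{k+1}\in\mathcal U_-$. As $u_k<1$ for $k\ge T$, we conclude that $\gamma_k=\gamma_k^\star$ for all $k\ge T$.

**Step 5: convergence.** By (16), $0<w_k\le u_k\to0$. For the first coordinate, put $y=\operatorname{artanh}(\sin\zeta)$, so that $dy/d\zeta=1/\cos\zeta$. By (18), a half-step changes $y$ by $-h$, up to an error of at most $2h^2$.

Set $Y_e=y_{eT}$. Summing over an epoch with (7) and (17) gives
$$Y_{e+1}=Y_e-\frac{2\kappa a_e}b\big(\xi_e+\varepsilon\Theta_e\tanh Y_e\big)+\mathrm{err}_e,\qquad|\mathrm{err}_e|\le K\kappa a_e^2,$$
where
$$\xi_e=\sum_{k\in I_e}\gamma_kx(\mathsf B_k),\qquad\Theta_e=\sum_{k\in I_e}\gamma_kp_{\mathsf B_k}\in[p\tilde m,p\tilde M].$$
By Step 4 and $W(x)=0$, the variables $(\xi_e)_{e\ge1}$ satisfy the hypotheses of Lemma 4 and do not depend on $\kappa$. Also, $|\xi_0|\le K$.

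Apply Lemma 5 with $Y_0=0$ and
$$d_e=\frac{2\kappa a_e\varepsilon\Theta_e}b\cdot\frac{\tanh Y_e}{Y_e},\qquad r_e=-\frac{2\kappa a_e}b\xi_e+\mathrm{err}_e.$$
The quotient $\tanh Y_e/Y_e$ is read as $1$ at $0$, and $d_e\in[0,1]$ for small $\kappa$. The first part of the lemma gives $\mathbb E\sup_e|Y_e|\le K\kappa$, and hence
$$\mathbb E\sup_k|y_k|\le K\kappa.\tag{19}$$
In particular $(Y_e)$ is almost surely bounded, so $\sum d_e=\infty$ and $Y_e\to0$. Since the steps tend to zero, $z_k\to0$. This proves assertion 2.

**Step 6: the gradient.** On $\mathsf D$ we have $\cos\kappa z=1/\cosh y\ge1-|y|$. Therefore
$$\|\nabla\mathcal J(\theta)\|\ge\partial_z\mathcal J(\theta)=\frac{s+p\varepsilon\sin\kappa z}N\cos\kappa z\ge\frac{s-p\varepsilon}N(1-|y|).$$
By (19), both quantities in assertion 3 are at least $(s-p\varepsilon)(1-K\kappa)/N$. By (12) and (15), this exceeds $c\sigma/\sqrt N$ when $\kappa$ is small enough. ∎

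### A.3 Proof of the upper bound

The mean of $i+1$ cards is the average of its $i+1$ leave-one-out means. By convexity, $\mathbb E[(S_i/i)^-]$ is thus non-increasing in $i$, and
$$\Phi(x)=\sum_{j=1}^Tb\,\mathbb E\Big[\Big(\frac{S_{jb}}{jb}\Big)^-\Big]\le\sum_{i=1}^N\frac{\mathbb E[S_i^-]}i.\tag{20}$$

Condition on $\mathcal F_{eT}$. Put $g_e=\|\nabla\mathcal J(\bar\theta_e)\|$ and $x_n=\langle\nabla\mathcal J_n(\bar\theta_e),\nabla\mathcal J(\bar\theta_e)\rangle$. The descent lemma, (8) and (4) give, for a deterministic constant $K$,
$$\mathbb E[\mathcal J(\bar\theta_{e+1})\mid\mathcal F_{eT}]\le\mathcal J(\bar\theta_e)-\frac{2a_e}bV(x)+Ka_e^2.$$
Here $s=Ng_e^2$. If $g_e>0$, then (6) allows us to take $q=N\sigma^2g_e^2$ in Lemma 6. With (20), this yields
$$V(x)\ge\tilde m\sigma^2\Lambda\Big(\frac{Ng_e^2}{\sigma^2}\Big),\qquad\Lambda(v):=v-\frac{\rho-1}2\sqrt v\,R(\sqrt v).$$
The inequality is trivial if $g_e=0$.

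Integration by parts gives
$$1-\sqrt v\,R(\sqrt v)=\int_0^\infty t\exp(-t\sqrt v-t^2/2)\,dt,$$
which is convex in $v$. So $\Lambda$ is convex. It vanishes at $c_\rho^2$ and is negative on $(0,c_\rho^2)$. Hence $\Lambda(v)\ge\Lambda'(c_\rho^2)(v-c_\rho^2)$, with $\Lambda'(c_\rho^2)>0$. Writing $K_0=2\tilde mT\Lambda'(c_\rho^2)$, we obtain
$$\mathbb E[\mathcal J(\bar\theta_{e+1})\mid\mathcal F_{eT}]\le\mathcal J(\bar\theta_e)-K_0a_e\Big(g_e^2-\frac{c_\rho^2\sigma^2}N\Big)+Ka_e^2.\tag{21}$$

Take expectations and sum over the epochs with $eT<k$. Since $\mathcal J$ is bounded below, the sums $\sum_{eT<k}a_e(\mathbb Eg_e^2-c_\rho^2\sigma^2/N)$ are bounded above uniformly in $k$. The rate follows from $\sum_{eT<k}a_e\ge\alpha k^{1/2-\delta}/T$.

Finally, the martingale differences $\mathcal J(\bar\theta_{e+1})-\mathbb E[\mathcal J(\bar\theta_{e+1})\mid\mathcal F_{eT}]$ are $O(a_e)$, so their series converges almost surely. By (21), the partial sums of $a_e(g_e^2-c_\rho^2\sigma^2/N)$ are then almost surely bounded above. As $\sum a_e=\infty$, we get $\liminf_eg_e\le c_\rho\sigma/\sqrt N$. ∎

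## B Proof of the permutation inequality

We prove Lemma 6. Draw a uniform permutation of $\{1,\dots,N\}$ and let $C$ range over the supports of its cycles. Put
$$X=\sum_Cx(C)^-,\qquad\text{so that}\qquad\sum_Cx(C)^+=X+s.$$
A given set of size $j$ is a cycle with probability $(j-1)!(N-j)!/N!$. Hence $\mathbb EX=\sum_j\mathbb E[S_j^-]/j$, and it suffices to bound $\mathbb EX$.

**Step 1: positive cycles.** Call a permutation of a non-empty set $A$ *positive* if all its cycles have positive sum. Suppose that such permutations exist, and draw one uniformly. We claim that there is a random subdivision $0=H_0<\dots<H_r=x(A)$, with $r\le|A|$, such that for every function $f$,
$$\mathbb E\sum_Cx(C)f(x(C))=\mathbb E\sum_{i=1}^r(H_i-H_{i-1})f(H_i).\tag{22}$$

A *block* is a sequence of distinct indices with positive sum whose proper prefixes have non-positive sums. A cycle with positive sum splits in exactly one way into consecutive blocks. To see this, extend the cycle periodically in both directions. Its partial sums go from $-\infty$ to $+\infty$, and cutting at their strict records produces blocks. Conversely, in any splitting into blocks, the cut points are exactly the strict records.

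Positive permutations of $A$ thus correspond bijectively to pairs consisting of a set of blocks that partitions $A$ and a permutation of that set. Given the set of blocks, say $r$ of them, their permutation is uniform.

Fix a block and a family of $j$ blocks containing it. This family is the cycle of the fixed block with probability $(j-1)!(r-j)!/r!$. That is also the probability that the family consists of the fixed block and its predecessors in a uniform ordering. Now split each factor $x(C)$ on the left of (22) into its block sums. This gives (22), where the $H_i$ are the partial sums of the block sums in uniform order.

We apply (22) to an unrestricted uniform permutation by conditioning on the unions $A_+$ and $A_-$ of its cycles of positive and of negative sum. The two restrictions are then independent uniform positive permutations, for $x$ and for $-x$ respectively.

**Step 2: splitting a set.** For a set $A$ of size $l\ge1$, put
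$$D(A)=\sum_{\emptyset\ne C\subsetneq A}\frac{(|C|-1)!\,(l-|C|-1)!}{(l-1)!}\,x(C)^+x(A\setminus C)^-.$$
With $t=x(A)$, we claim that
$$D(A)\le\frac12\Big(\sum_{n\in A}x_n^2-\frac{t^2}l\Big)\le\frac12\sum_{n\in A}\Big(x_n-\frac sN\Big)^2.\tag{23}$$
The second inequality holds because the mean minimizes the sum of squared deviations. The first is invariant under $x\mapsto-x$, so we may assume $t\ge0$.

Let $P_j=(j-1)!(l-j)!/l!$. The coefficient of $C$ in $D(A)$ equals $P_{|C|}+P_{l-|C|}$. Exchanging $C$ with its complement in the second term gives
$$D(A)=\mathbb E\sum_C\big(x(C)(t-x(C))\big)^-=\mathbb E\sum_Cx(C)^+(t-x(C))^+-\mathbb E\sum_Cx(C)(t-x(C)),$$
where $C$ now ranges over the cycles of a uniform permutation of $A$.

Two distinct indices lie in different cycles with probability $1/2$. The last expectation therefore equals $\frac12(t^2-\sum_{n\in A}x_n^2)$.

The first expectation on the right vanishes if $t=0$. If $t>0$, condition on the union of the positive cycles, whose sum is at least $t$, and use (22). With $t_i=\min(H_i,t)$,
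$$\sum_{i=1}^r(H_i-H_{i-1})(t-H_i)^+=\sum_{i=1}^r(t_i-t_{i-1})(t-t_i)=\frac{t^2}2-\frac12\sum_{i=1}^r(t_i-t_{i-1})^2\le\frac{t^2}2\Big(1-\frac1l\Big).$$
The last step is the Cauchy–Schwarz inequality, with $r\le l$. This proves (23).

**Step 3: merging two cycles.** Return to the uniform permutation of $\{1,\dots,N\}$. For $y\ge0$, consider the following sum over ordered pairs of distinct cycles:
$$E_y=\mathbb E\sum_{C\ne C'}x(C)^+x(C')^-\,\mathbf 1\big\{X-\min(x(C)^+,x(C')^-)\le y\big\}.$$
When $x(C)>0>x(C')$, the number $X-\min(x(C)^+,x(C')^-)$ is the value that $X$ takes after $C$ and $C'$ are merged into one cycle.

Group the terms by $A=C\cup C'$. The probability that $C$ and $C'$ are both cycles equals the probability that $A$ is a cycle, multiplied by the coefficient of $C$ in $D(A)$. In both situations, the permutation outside $A$ is uniform. Using (23),
$$E_y=\sum_AD(A)\,\mathbb P(A\text{ is a cycle},\ X\le y)=\mathbb E\Big[\mathbf 1\{X\le y\}\sum_CD(C)\Big]\le\frac q2\,\mathbb P(X\le y).\tag{24}$$

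For a lower bound, condition on $A_+$ and $A_-$, which fixes $X$. The indicator in $E_y$ is non-decreasing in $x(C)^+$ and in $x(C')^-$. For non-decreasing $f$, the right side of (22) is at least $\int_0^{x(A)}f$. Applying this to each of the two independent restrictions gives
$$E_y\ge\mathbb E\int_0^{X+s}\!\!\int_0^X\mathbf 1\{\min(v,v')\ge X-y\}\,dv'\,dv=\mathbb E\big[\min(X,y)\,(\min(X,y)+s)\big].\tag{25}$$

**Step 4: integration.** The function $\psi(y)=2y(y+s)/q$ is an increasing convex bijection of $[0,\infty)$. Put $F(v)=\mathbb E\min(\psi(X),v)$. By (24) and (25),
$$F(v)\le\mathbb P(\psi(X)\le v)=1-F'(v)\quad\text{for almost every }v\ge0.$$
As $F$ is Lipschitz and $F(0)=0$, this gives
$$\int_0^v\mathbb P(\psi(X)>t)\,dt=F(v)\le1-\exp(-v)=\int_0^v\exp(-t)\,dt.$$
The function $(\psi^{-1})'$ decreases to zero on $(0,\infty)$, so it is a non-negative mixture of indicators of intervals $(0,v)$. Consequently,
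$$\mathbb EX=\int_0^\infty(\psi^{-1})'(t)\,\mathbb P(\psi(X)>t)\,dt\le\int_0^\infty\exp(-\psi(y))\,dy=\frac{\sqrt q}2R\Big(\frac s{\sqrt q}\Big).\qquad∎$$

## C Details on the least-squares example

We prove Proposition 3. Call a batch *stiff* if it contains the index $1$. Consider the rule that takes $\gamma_k=\tilde m$ after a stiff batch and $\gamma_k=\tilde M$ otherwise. For this rule and $e\ge1$, let $L_e$ be the factor applied to the stiff batch of epoch $e$, and let $L'_e$ be the sum of the other factors of that epoch.

The stiff batch follows another stiff batch only if it opens its epoch and the previous stiff batch closed the preceding one. Hence
$$\mathbb EL_e=\tilde M-\frac{\tilde M-\tilde m}{T^2},\qquad\mathbb E[L_e+L'_e]=T\tilde M-(\tilde M-\tilde m).$$
Put $\omega=\mathbb EL_e/\mathbb EL'_e$. We have $(T-1)\mathbb EL_e-\mathbb EL'_e=(\tilde M-\tilde m)(1-1/T)>0$, and all factors lie in $[\tilde m,\tilde M]$. Therefore
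$$1<(T-1)\omega\le\rho.\tag{26}$$

For a large $h\ge3\rho$, let $f$ and $g$ be quadratics with
$$f'(\theta)=1+h\theta,\qquad g'(\theta)=-\omega(1-\theta/h).$$
Take $\mathcal J_1=bf-(b-1)g$ and $\mathcal J_n=g$ for $n\ge2$. All these losses are strongly convex. Stiff batches have loss $f$ and the others have loss $g$. By (26),
$$\mathcal J'(0)=\frac{1-(T-1)\omega}T<0.$$

**Confinement.** Once $\alpha_k\tilde Mh\le1$, each half-step gives a convex combination of the current point and the minimizer of $f$ or $g$. The iterates thus lie in a deterministic bounded interval, and (8) applies.

By (26), for any admissible factors, the sum in (8) is at most $-\tilde m/2$ when $f'(\bar\theta_e)\le1/(2\rho)$. It is at least $\rho\tilde M$ when $f'(\bar\theta_e)\ge2\rho^2$. Since $a_e\to0$ and $\sum a_e=\infty$, the iterates eventually remain in the interval where
$$\frac1{4\rho}\le f'\le4\rho^2.$$
On this interval $|\theta/h|\le1/2$, so $\omega/2\le-g'\le2\omega$.

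**The step-sizes.** For large $j$, a stiff batch gives $\Delta g_j\le-\eta_jh/(4\rho)$, and any other batch gives $0<\Delta g_j\le2\omega^2\eta_j/h$. The earlier iterations contribute $O(\beta^k)=o(\eta_k)$ to $\hat G_k$. By (9), there is a constant $K$, depending only on $\beta$, $\rho$ and $\omega$, such that for all large $k$:

- if $\mathsf B_k$ is not stiff, then $\hat G_k\le K\eta_k/h$ and $\Delta\theta_k\ge\omega\eta_k/2$;
- if $\mathsf B_k$ is stiff, then $\hat G_k\le-\big(\frac{(1-\beta)h}{4\rho}-\frac Kh\big)\eta_k$ and $-4\rho^2\eta_k\le\Delta\theta_k<0$.

Choose $h$ large, independently of $\alpha$, $\delta$ and $\theta_0$. By (3), Step-Tuned SGD then eventually coincides with the rule described at the start of this appendix.

**Convergence.** For large $e$, equation (8) becomes
$$\bar\theta_{e+1}=\Big(1-2a_e\big(hL_e+\omega L'_e/h\big)\Big)\bar\theta_e-2a_e(L_e-\omega L'_e)+O(a_e^2).$$
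The variables $L_e-\omega L'_e$ satisfy the hypotheses of Lemma 4. Lemma 5, applied from a sufficiently late epoch, gives $\bar\theta_e\to0$ almost surely. Since the steps tend to zero, $\theta_k\to0$ almost surely. ∎
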